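# OPTIMAL ROUTES WITH SEVERAL SUPPLIES AND THE TRAMP STEAMER PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A steamer sails forever on a directed graph with $n$ nodes, whose arcs have integer costs and positive integer transit times of at most $\tau$ days. It carries $k$ supplies. Supply $s$ lasts $T_s$ days and can be renewed only at a given set of ports. We seek a closed route of least cost-to-time ratio on which no supply runs out. For one supply, Lawler gave a computation whose length grows only as $\log T$, where $T=\max T_s$. We ask what happens when there are more.

For each fixed $k$, an optimal route can be found in expected time $T^{k-1}$ times a polynomial in $n$, $\tau$ and the number of bits of the data. For $k\ge2$ the exponent $k-1$ cannot be lowered unless the randomized strong exponential time hypothesis fails. The decision problem is PSPACE-complete already for two supplies, unit transit times and costs 0, 1, 2.

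Nevertheless, for each fixed $k$, the existence of a route can be decided in polynomial time. If the costs all have one sign, there is also a fully polynomial approximation scheme that exceeds none of the limits $T_s$.

## 1. Introduction

Let $G=(N,A)$ be a directed graph on $n$ nodes, or "ports," with loops permitted. Arc $(i,j)$ has an integer cost $c_{ij}$ and an integer transit time $t_{ij}$, where $|c_{ij}|\le\gamma$, $1\le t_{ij}\le\tau$ and $\gamma\ge1$. A *walk* may repeat nodes and arcs. We write $c(P)$ and $t(P)$ for the cost and time of a walk $P$.

The tramp steamer of Dantzig, Blattner and Rao [7] looks for a closed walk that minimizes $c(P)/t(P)$. Lawler [16, Section 9] required in addition that it call at a refueling port at least every $T$ days. He solved this version by a halving recursion whose length is polynomial in $n$, $\tau$ and $\log T$. Suppose the steamer also needs water, and that the ports which have water are not those which have fuel. Does anything of this efficiency remain?

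In general, let there be $k$ supplies. Supply $s$ is available at the ports of a set $R_s\subseteq N$ and lasts $T_s$ days, a positive integer. Put $T=\max_s T_s$. An arc $(i,j)$ *delivers* $s$, at the moment of arrival, if $j\in R_s$. A *route* is a closed walk that delivers every supply and on which, when it is repeated indefinitely, successive deliveries of $s$ are at most $T_s$ days apart. Let $\lambda^*$ be the least cost-to-time ratio of a route. All numbers are written in binary.

Three problems arise.

**Feasible Route Problem:** Decide whether there is a route.

**Optimal Route Problem:** Find a route of ratio $\lambda^*$.

**Near-Optimal Route Problem:** Given $0<\varepsilon\le1$, find a route of ratio at most $\lambda^*+\varepsilon|\lambda^*|$.

In Sections 2 and 3 we solve the second problem, for fixed $k$, in $T^{k-1}\,\mathrm{poly}(n,\tau,\log T,\log\gamma)$ expected steps. Thus Lawler's halving idea saves one factor of $T$. In Sections 4 to 6 we show that, under the randomized strong exponential time hypothesis, no further power of $T$ can be saved. We also show that two supplies make the decision problem PSPACE-complete.

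In Sections 7 to 9 we solve the first problem in polynomial time for every fixed $k$. The third is solved, for fixed $k$ and costs of one sign, in time polynomial in $n$, $1/\varepsilon$ and the number of bits of the data. The limits $T_s$ are respected exactly.

**Remarks:**

(1.1) Brázdil, Klaška, Kučera and Novotný [4] treat one supply, with the cost of an arc equal to its consumption, and minimize the average cost per arc in polynomial time. Consumption games [3] have several supplies but no running cost. Ho and Ouaknine [13] show that feasibility is PSPACE-complete when every node has its own deadline, so that $k=n$. A mean-payoff problem with a clock at every node is shown PSPACE-hard in [15]. We know of no earlier treatment of the optimal ratio for a fixed number $k\ge2$ of supplies.

(1.2) Reachability is PSPACE-hard for timed automata with two clocks [8], [9]. Those automata may test their clocks for equality. The steamer has only upper limits, and its feasibility problem is easy. Here the hardness comes from the ratio.

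## 2. Doubling Computation for Several Supplies

We first reduce to unit transit times. Replace each node $j$ by nodes $(j,0),\dots,(j,\tau-1)$, with arcs of cost zero from $(j,a)$ to $(j,a-1)$. Replace each arc $(i,j)$ by an arc of cost $c_{ij}$ from $(i,0)$ to $(j,t_{ij}-1)$. Only $(j,0)$ offers the supplies of $j$. Routes and their ratios are preserved, and there are $n\tau$ nodes. In this network let

$$c_{ij}(d)=\text{the least cost of a walk from } i \text{ to } j \text{ that takes exactly } d \text{ days}.$$

Then $c_{ij}(0)$ is $0$ if $i=j$ and $+\infty$ otherwise, and

$$c_{ij}(d+e)=\min_l\{c_{il}(d)+c_{lj}(e)\}.\tag{2.1}$$

Any one matrix $c(d)$ with $d\le T$ is obtained by $O(\log T)$ applications of (2.1).

A *state* $(i,s,y)$ says that the steamer is at $i\in R_s$, has just taken on supply $s$, and has $y_r$ days' stock of each supply $r$. Thus $0\le y_r\le T_r$ and $y_s=T_s$. A *move* chooses a supply $s'$, a port $j\in R_{s'}$ and a duration $0\le d\le\min_r y_r$. It costs $c_{ij}(d)$, lowers every stock by $d$, and then restores stock $s'$ to $T_{s'}$.

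A closed sequence of moves of positive total time must restore every stock, so it yields a route. Conversely, a route yields a closed sequence of moves of the same time and no greater cost. (Simultaneous deliveries are recorded by moves with $d=0$.) Closed sequences of time zero have cost zero.

The number of states is of order $T^{k-1}$, but the number of moves is of order $T^k$. To save the extra factor we break each move into powers of two.

Form a network $H$ with nodes $(i,s,y,h)$. Here $y$ lists the stocks of the $k-1$ supplies *other than* $s$, and $0\le h\le\log_2(T+1)$. The interpretation is:

> The steamer is at $i$ and will take on $s$ after fewer than $2^h$ further days, for which its stock of $s$ is known to suffice.

The nodes $(i,s,y,0)$ with $i\in R_s$ are identified with the states. Below, $y-e$ means that $e$ is subtracted from every coordinate. The arcs are of two kinds.

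(a) For $h\ge1$, there is an arc of cost and time zero from $(i,s,y,h)$ to $(i,s,y,h-1)$. For each $j$ there is also an arc to $(j,s,y-2^{h-1},h-1)$, of cost $c_{ij}(2^{h-1})$ and time $2^{h-1}$.

(b) Take a state at $i$ with full stock vector $y$, and a supply $s'$. Let $y'$ be $y$ without its coordinate $s'$, and let $h=\lfloor\log_2(y_{s'}+1)\rfloor$. For each $j$, and for $e=0$ and $e=y_{s'}+1-2^h$, there is an arc from the state to $(j,s',y'-e,h)$, of cost $c_{ij}(e)$ and time $e$.

Arcs of infinite cost, and arcs that would make a stock negative, are omitted.

A walk in $H$ from one state to the next consists of one arc of kind (b) and $h$ arcs of kind (a). Its time is $e$ plus an arbitrary integer in $[0,2^h-1]$. The two choices of $e$ together give exactly the durations $0,1,\dots,y_{s'}$. The other stocks only decrease along the way, so they are nonnegative throughout if they are nonnegative at the end. By (2.1), the cheapest such walk of time $d$ from $i$ to $j$ costs $c_{ij}(d)$.

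Every cycle of $H$ passes through a state. A closed walk decomposes into simple cycles, so $\lambda^*$ is the least ratio of a simple cycle of positive time in $H$. In particular, the minimum is attained whenever a route exists.

## 3. Complexity of the Doubling Computation

The network $H$ has

$$\nu\le kn\tau\,(T+1)^{k-1}\,\bigl(1+\log_2(T+1)\bigr)$$

nodes, and at most $2kn\tau$ arcs leave each one. For $k\ge2$ we can afford to compute $c(d)$ for all $d\le T$. For $k=1$ every state has stock $T$, so we need only the powers of two and one further value of $d$.

We now apply the binary search of [16]. For a trial value $\lambda$, give each arc its cost minus $\lambda$ times its time. There is a negative cycle if and only if $\lambda^*<\lambda$. All ratios lie in $[-\gamma,\gamma]$, so the trial $\lambda=\gamma+1$ decides feasibility. Distinct ratios of simple cycles differ by at least $1/(\nu T)^2$. Hence after $O(\log(\gamma\nu T))$ halvings the last negative simple cycle found is optimal.

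After scaling, each trial has integer costs of $O(\log(\gamma\nu T))$ bits. We use the algorithm of Bernstein, Nanongkai and Wulff-Nilsen [2]. In a network with $\nu$ nodes, $a$ arcs and integer costs of magnitude at most $W\ge2$, it finds a negative cycle or shows that there is none in $O(a\log^8\nu\log W)$ expected steps, and it never errs. This proves the following.

**Theorem 3.1**

*For fixed $k$, the Optimal Route Problem can be solved in $T^{k-1}\,\mathrm{poly}(n,\tau,\log T,\log\gamma)$ expected steps. The route is given as a cycle of $H$.*

**Remark:**

(3.1) The count of trial values in [16, Section 9] supposes that no port is visited twice between refuelings. This can fail, since a cheap loop away from the fuel should be circled for as long as the fuel lasts. That is why $\log T$ enters our count. The conclusion that one supply can be handled in time polynomial in $\log T$ is unaffected, and is the case $k=1$ of the theorem.

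## 4. Routes Without Slack

We turn to lower bounds. The first step is to use the ratio to turn the upper limits $T_s$ into an exact timetable.

Suppose $T_1,\dots,T_k$ are pairwise coprime. The *calendar* is the sequence $S_1,S_2,\dots$, where

$$S_t=\{s: T_s \text{ divides } t\}.$$

Consider a nondeterministic finite automaton whose letters are the subsets of $\{1,\dots,k\}$. It has no distinguished initial or final states. We associate a network with it as follows.

There is a node $(q,S)$ for each state $q$ and letter $S$, and this node belongs to $R_s$ when $s\in S$. Whenever the automaton can go from $q$ to $q'$ on the letter $S'$, there is an arc of time 1 and cost $|S'|$ from every node $(q,S)$ to $(q',S')$. The cost of a walk is thus its number of deliveries. Put

$$\lambda_0=\frac1{T_1}+\dots+\frac1{T_k}.$$

**Lemma 4.1**

*Every route in this network has ratio at least $\lambda_0$. There is a route of ratio $\lambda_0$ if and only if the automaton has an infinite run on the calendar.*

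*Proof.* A route of time $t$ delivers $s$ at least $t/T_s$ times, with equality only if all the intervals between deliveries equal $T_s$. This gives the inequality.

If the ratio is $\lambda_0$, the repeated route delivers $s$ on the days of one residue class modulo $T_s$. By the Chinese remainder theorem we may choose the origin of time so that all these classes are zero. The route then spells a run on the calendar.

Conversely, an infinite run is in the same state on two different positive multiples of $T_1\cdots T_k$. The part between them gives a route of ratio $\lambda_0$. ∎

**Remark:**

(4.1) With one supply, an optimal route need not call at any refueling port twice [16]. Now take two supplies with $T_1=T$ and $T_2=T-1$, and the one-state automaton that allows every letter. The network has four ports, and the time of every optimal route is a multiple of $T(T-1)$. Such a route makes at least $2T-1$ deliveries.

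## 5. Simulation of Remainder Programs

An automaton that reads the calendar can use the date as a counter. It cannot store the date, but it can check a guess for the date modulo a small prime.

Let $p_1,\dots,p_\mu$ be distinct odd primes, with product $M$. A *remainder program* has its vertices arranged in layers $0,1,\dots,L-1$, where $L$ is a power of two and layer $0$ follows layer $L-1$. Each vertex $u$ is labeled with one of the primes, $p(u)$. For each residue $\rho$ modulo $p(u)$ it has at most one successor $u(\rho)$, in the next layer.

A *sweep* with the integer $r$ starts in layer 0 and moves $L$ times, from $u$ to $u(r\bmod p(u))$. It *fails* if a required successor is missing. The program is *perpetual* if, for some starting vertex and some $r_0$, the successive sweeps with $r_0,r_0+1,r_0+2,\dots$ never fail. Each sweep starts where the previous one ended.

**Lemma 5.1**

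*Divide the primes into $k-1$ groups, with products $T_2,\dots,T_k$. Let $T_1=T$ be a power of two at least as large as these products. From a remainder program one can construct an automaton, with $\sum_u p(u)^2$ states, that has an infinite run on the calendar if and only if the program is perpetual.*

*Proof.* Let $s(u)$ be the supply for which $p(u)$ divides $T_{s(u)}$. The states are triples $(u,\rho,z)$, where $\rho$ and $z$ are residues modulo $p(u)$. We think of $\rho$ as a guess for $r$, and of $z$ as the date that this guess implies. On the letter $S$ the automaton does the following.

1. It replaces $z$ by $z+1$. If $s(u)\in S$ and the new value is not zero, there is no transition.
2. Otherwise, if $1\notin S$, it keeps $u$ and $\rho$.
3. Otherwise it enters the vertex $u'=u(\rho)$, provided this exists. It chooses any residue $\rho'$ modulo $p(u')$ and goes to the state $(u',\rho',(\rho'L+\ell')T)$, where $\ell'$ is the layer of $u'$.

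An infinite run enters a new vertex on every day divisible by $T$, and passes through the layers cyclically. Let $t_0$ be a day on which it enters layer 0. Since $LT$ is a power of two and $M$ is odd, there is an $r_0$ with $r_0LT\equiv t_0\pmod M$.

On day $t=t_0+(jL+\ell)T$ the run enters a state $(u,\rho,z)$ with $u$ in layer $\ell$. Put $p=p(u)$. At that moment

$$z\equiv(\rho L+\ell)T,\qquad t\equiv\bigl((r_0+j)L+\ell\bigr)T\pmod p.$$

During the next $T$ days the difference between $z$ and the date is constant modulo $p$. At least one of these days is a multiple of $T_{s(u)}$, and every such day is a multiple of $p$. The tests in step 1 are therefore passed if and only if the difference is zero, that is, if and only if $\rho\equiv r_0+j\pmod p$. So an infinite run follows the sweeps with $r_0,r_0+1,\dots$, and the program is perpetual.

Conversely, suppose the program is perpetual. By discarding some initial sweeps we may assume $r_0\equiv0\pmod M$. Start on day $t_0=0$ in the state $(u,0,0)$, where $u$ is the starting vertex, and always guess correctly. By the same calculation every test is passed. ∎

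## 6. Hardness of the Optimal Route Problem

Fix $k\ge2$. Let

$$\Phi=Q_1x_1\cdots Q_mx_m\;\varphi(x_1,\dots,x_m)$$

be a quantified Boolean formula, with $\varphi$ in conjunctive normal form. Deciding whether $\Phi$ is true is PSPACE-complete [17]. We construct a remainder program that is perpetual exactly when $\Phi$ is true.

**Choice of primes.** Let $b=\lceil2\log_2m\rceil$, and let $\mu$ be the least multiple of $k-1$ with $\mu b\ge m$. After adding $O(\log m)$ dummy variables we may assume $m=\mu b$. We may also assume that $m$ is large, so that there are at least $\mu$ primes between $2^b$ and $2^{b+1}$.

Take $\mu$ of these primes and divide them into $k-1$ groups of equal size. Put $T=2^{(b+1)\mu/(k-1)}$. The hypotheses of Lemma 5.1 hold, and

$$T^{k-1}=2^{m+\mu}=2^{m+O(m/\log m)}.\tag{6.1}$$

**Reading digits.** Put $M_0=1$ and $M_j=p_1\cdots p_j$. Write

$$r\bmod M=\sum_{j=1}^{\mu}d_jM_{j-1},\qquad 0\le d_j<p_j.$$

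We show how to generate $d_1,d_2,\dots,d_\mu$ in turn from remainders of $r$, with $O(\log m)$ bits of memory. First, $d_1=r\bmod p_1$. Let $\xi_j=(r\bmod M_j)/M_j$, and let $w_{ij}$ be the inverse of $M_j/p_i$ modulo $p_i$. Then

$$p_j\xi_j=d_j+\xi_{j-1},\qquad \xi_j\equiv\sum_{i\le j}\frac{w_{ij}\,(r\bmod p_i)}{p_i}\pmod 1.$$

For $j\ge2$, round each term of the sum down to a multiple of $1/D$, where $D=3\mu2^{b+1}$, and accumulate the terms modulo 1. The result is $\eta\equiv\xi_j-\zeta\pmod 1$, with $0\le\zeta<\mu/D$. Hence

$$p_j\eta-\frac{d_{j-1}}{p_{j-1}}\equiv d_j+\frac{\xi_{j-2}}{p_{j-1}}-p_j\zeta\pmod{p_j}.$$

Both $\xi_{j-2}/p_{j-1}$ and $p_j\zeta$ lie in $[0,1/3)$. So $d_j$ is the integer nearest to the left side, reduced modulo $p_j$.

Only $d_{j-1}$ and the running sum need be remembered. The constants $w_{ij}$ are built into the program. We call one generation of all the digits a *pass*. It asks for $\mu(\mu+1)/2$ remainders.

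Call $r$ *proper* if every $d_j<2^b$. The $b$-bit expansions of $d_\mu,\dots,d_1$, written in that order, then form an assignment $x=x_1\cdots x_m$. As $r$ runs from $0$ to $M-1$, the proper values give every assignment once, in lexicographic order.

**The program.** Say that a truth value $\beta$ *leaves $i$ open* if $Q_i=\exists$ and $\beta$ is false, or if $Q_i=\forall$ and $\beta$ is true. From one sweep to the next the program remembers only an index $h\in\{0,\dots,m\}$. A sweep proceeds as follows.

1. One pass determines whether the sweep is *active*. This means that $r$ is proper, and that either $x=0\cdots0$, or $h\ge1$ and $x_h=1$. An inactive sweep leaves $h$ unchanged and ignores all further answers.
2. One pass for each clause determines $\beta=\varphi(x)$.
3. One pass finds the largest $i$ such that $x_i=0$ and $\beta$ leaves $i$ open, and sets $h=i$. If there is no such $i$, the sweep sets $h=0$ when $\beta$ is true, and fails when $\beta$ is false.

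Let there be one layer for each remainder asked for, and one vertex in it for each possible content of the memory. Add idle layers to make $L$ a power of two. The program can be constructed in time polynomial in the length of $\Phi$.

**Lemma 6.1**

*The program is perpetual if and only if $\Phi$ is true.*

*Proof.* Any infinite succession of sweeps includes one with $r\equiv0\pmod M$, and that sweep is active whatever $h$ may be. It suffices to show that the $M$ sweeps beginning there include a failure if and only if $\Phi$ is false.

The *value* of a prefix $x_1\cdots x_l$ is the truth value of $\Phi$ when the first $l$ variables are fixed accordingly. We claim that every active assignment $x$ has the following property:

> Whenever $x_l=1$, the value of $x_1\cdots x_{l-1}0$ leaves $l$ open.

This is vacuous for $0\cdots0$. Suppose it holds for an active $x$. Let $i$ be the index found in step 3, with $i=0$ if there is none.

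For $l=m,m-1,\dots,i+1$ in turn, the prefix $x_1\cdots x_{l-1}$ has the same value $\beta$ as $x_1\cdots x_l$. If $x_l=1$, this is because the other branch leaves $l$ open. If $x_l=0$, it is because $\beta$ does not leave $l$ open. So $x_1\cdots x_i$ has value $\beta$.

If $i\ge1$, the next active assignment is $x_1\cdots x_{i-1}10\cdots0$, and it has the claimed property. If $i=0$, then $\beta$ is the value of $\Phi$. The sweep then fails if $\beta$ is false. If $\beta$ is true, no sweep is active until $r$ is again a multiple of $M$. Since the active assignments increase, the case $i=0$ is reached within the $M$ sweeps. ∎

**Theorem 6.2**

*Let $k\ge2$ be fixed.*

*(i) It is PSPACE-complete to decide whether there is a route of ratio at most a given rational $\lambda$. This remains so when all transit times are 1 and all costs are in $\{0,\dots,k\}$.*

*(ii) Suppose these restricted instances can be decided in $T^{k-1-\delta}\,\mathrm{poly}(n)$ steps, for some $\delta>0$. Then, for some $\delta'>0$, quantified formulas in conjunctive normal form with $m$ variables can be decided in $2^{(1-\delta')m}\,\mathrm{poly}(|\Phi|)$ steps. The second algorithm is randomized if the first is.*

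*Proof.* Lemmas 4.1, 5.1 and 6.1 give, in polynomial time, a network that has a route of ratio at most $\lambda_0$ if and only if $\Phi$ is true. This proves hardness. For (ii), assume $\delta<k-1$ without loss of generality. By (6.1), any $\delta'<\delta/(k-1)$ will do.

For membership, with arbitrary transit times, consider configurations consisting of a port of $G$ and a vector of stocks. Each has polynomially many bits. Routes are the closed walks in the graph of configurations, and the least ratio is attained on a simple cycle. We can guess such a cycle arc by arc, accumulating its cost and time, in polynomial space. Savitch's theorem removes the guessing. ∎

The strong exponential time hypothesis [14] excludes the conclusion of (ii) even for satisfiability. So, under its randomized form, the exponent in Theorem 3.1 is the best possible for every $k\ge2$.

**Remarks:**

(6.2) Let $\Pi=T_1\cdots T_k$, and replace each cost in the construction by the integer $\Pi(c_{ij}-\lambda_0)$. The question becomes whether the steamer can break even. Hence, with costs of both signs, no polynomial algorithm can guarantee a bounded relative error unless P = PSPACE.

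(6.3) Spreading a polynomial-space computation over exponentially many steps of a small automaton goes back to Cai and Furst [5]. Göller and Lohrey [9] combined this idea with a counter read through its remainders, and we have followed their plan. Recovering digits from remainders by a sum of fractions is standard; see [1], [6]. What is particular to the steamer is the enforcement of the timetable by the ratio, and the division of the counter among $k-1$ supplies that yields (6.1).

## 7. Substitution of Walks

We now give the approximation scheme. Rounding the stocks will not do, because rounding up may strand the steamer and rounding down may destroy the only route. Instead we round costs and durations, and replace a walk only by one that is at least as safe.

The *content* of a walk $P$ is the set of supplies its arcs deliver. For $s$ in the content, let

$$f_s(P)=\text{the time from the start of } P \text{ to its first delivery of } s,$$
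$$g_s(P)=\text{the time from its last delivery of } s \text{ to the end of } P.$$

Call $P$ *admissible* if, for every $s$, its successive deliveries of $s$ are at most $T_s$ days apart. For admissible walks, write $P'\preceq P$ if they have the same ends and the same content, and

$$t(P')\le t(P),\qquad f_s(P')\le f_s(P),\qquad g_s(P')\le g_s(P)$$

for every $s$ in the content. This relation is transitive.

**Lemma 7.1**

*Let $P=P_1\cdots P_q$ and $P'=P'_1\cdots P'_q$, where $P'_i\preceq P_i$ for each $i$. If $P$ is admissible, then $P'\preceq P$. If $P$ is a route, then so is $P'$.*

*Proof.* The same pieces deliver $s$ in the two walks. Two successive deliveries of $s$ in $P'$ either lie in one piece, which is admissible, or lie in pieces $i<j$ with no delivery of $s$ in between. In the latter case they are

$$g_s(P'_i)+\sum_{i<l<j}t(P'_l)+f_s(P'_j)$$

days apart. This is at most the corresponding interval in $P$. The numbers $t$, $f_s$ and $g_s$ of the whole walks are compared term by term in the same way. For routes, apply the argument to the indefinite repetition. ∎

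From now on the costs are all nonnegative or all nonpositive. Say that $P'$ is *$\alpha$-close* to $P$ if

$$\frac{t(P)}{\alpha}\le t(P')\le\alpha\,t(P),\qquad \frac{|c(P)|}{\alpha}\le|c(P')|\le\alpha\,|c(P)|.$$

Because the costs have one sign, closeness is preserved under concatenation. Under successive replacements the factors $\alpha$ multiply.

**Lemma 7.2**

*Let $1<\alpha\le2$ be rational. Let $K$ be a network with positive integer times and integer costs of one sign, in which $|\mathrm{cost}|\le\gamma\cdot\mathrm{time}$ on every arc. For each ordered pair of nodes one can compute a list of at most*

$$\Lambda=\mathrm{poly}\bigl(\log T,\log\gamma,1/(\alpha-1)\bigr)$$

*walks, with the following property. Every walk $P$ with $t(P)\le T$ has an $\alpha$-close listed walk $P'$ with the same ends and with $t(P')\le t(P)$. The work is polynomial in $\Lambda$ and the size of the input.*

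*Proof.* Put $J=\lceil\log_2T\rceil$ and $\theta=1+(\alpha-1)/(2J+2)$, so that $\theta^{J+1}\le\alpha$. Divide the nonnegative integers into the classes $\{0\}$ and $[\theta^i,\theta^{i+1})$, $i\ge0$. Two walks are in the same *box* if they have the same ends, their times are in one class, and their absolute costs are in one class. For given ends, the walks of time at most $T$ occupy at most $\Lambda=(2+\log_\theta T)(2+\log_\theta\gamma T)$ boxes.

To *prune* a set of walks, discard those of time greater than $T$ and keep a quickest one in each box. Obtain $\mathcal L_0$ by pruning the walks with at most one arc, including the empty walks. Obtain $\mathcal L_{h+1}$ by pruning the concatenations of two members of $\mathcal L_h$.

Consider a walk with at most $2^h$ arcs and time at most $T$. Splitting it in half shows, by induction on $h$, that $\mathcal L_h$ contains a $\theta^{h+1}$-close walk with the same ends and no greater time. A walk of time at most $T$ has at most $2^J$ arcs, so $\mathcal L_J$ supplies the lists. ∎

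## 8. Approximation Algorithm

Lemma 7.2 keeps only one quantity, the time, on the safe side. Lemma 7.1 requires up to $2k+1$ of them. The remedy is that the numbers $f_s$ are determined by a short beginning of the walk, and the numbers $g_s$ by a short end. These parts are made of walks with smaller content, which can be standardized first.

Delete the arcs with $t_{ij}>T$, since no route uses them. Put $\alpha=1+\varepsilon/4k$, so that $\alpha^{2k}\le1+\varepsilon$. For each proper subset $S$ of the supplies, in order of increasing size, we construct a family $\mathcal F_S$ of admissible walks with content $S$.

Let $\mathcal F_\emptyset$ consist of the lists of Lemma 7.2 for the subgraph of arcs that deliver nothing.

For nonempty $S$, let $\mathcal E_S$ be the union of the $\mathcal F_{S'}$ over the proper subsets $S'$ of $S$. An *$S$-block* is an admissible walk of content exactly $S$ of the form $Ua$, where $U\in\mathcal E_S$ and $a$ is an arc. The network $K_S$ has the $S$-blocks as its nodes. It has an arc $B\to B'$, with the cost and time of $B'$, whenever $BB'$ is an admissible walk.

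Every block delivers every supply of $S$. So two successive deliveries of a supply never have a whole block between them, and we have:

(8.1) If $B_0\to\cdots\to B_q$ is a walk in $K_S$, $U$ has content contained in $S$, and $B_qU$ is admissible, then $B_0\cdots B_qU$ is admissible. Its numbers $f_s$ are those of $B_0$, and its numbers $g_s$ are those of $B_qU$.

For a nonempty proper subset $S$, apply Lemma 7.2 to $K_S$. Let $\mathcal F_S$ consist of all admissible walks $B_0\cdots B_qU$ of time at most $T$ such that $B_0\to\cdots\to B_q$ is a listed walk, with $q\ge0$, and $U\in\mathcal E_S$.

**Lemma 8.1**

*Let $S$ be a proper subset of the supplies. For every admissible walk $P$ with content $S$ and $t(P)\le T$, there is a $P'\in\mathcal F_S$ that is $\alpha^{|S|+1}$-close to $P$ and satisfies $P'\preceq P$.*

*Proof.* For $S=\emptyset$ this is Lemma 7.2. Otherwise, cut off the shortest prefix of $P$ that has content $S$, and repeat on the remainder for as long as possible. This gives

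$$P=(U_0a_0)(U_1a_1)\cdots(U_qa_q)\,U,$$

where each $U_ia_i$ has content $S$, while the $U_i$ and $U$ have smaller content. By induction, replace the $U_i$ and $U$ by members $U_i'$ and $U'$ of $\mathcal E_S$. By Lemma 7.1 the result

$$P_1=B_0B_1\cdots B_qU',\qquad B_i=U'_ia_i,$$

satisfies $P_1\preceq P$. It is $\alpha^{|S|}$-close to $P$.

Since $P_1$ is admissible, the $B_i$ are $S$-blocks, and $B_0\to\cdots\to B_q$ is a walk of time at most $T$ in $K_S$. Replace this walk by the listed walk that Lemma 7.2 provides, which has the same end nodes $B_0$ and $B_q$. Let $P'$ be the resulting walk in $G$, with $U'$ still at its end.

By (8.1), $P'$ is admissible and has the same numbers $f_s$ and $g_s$ as $P_1$. Its time is no greater, and it is $\alpha$-close to $P_1$. So $P'\in\mathcal F_S$ and $P'\preceq P_1\preceq P$. ∎

The last step of the algorithm is to form the network $K=K_{\{1,\dots,k\}}$ and find a cycle of least ratio in it. This is an ordinary ratio problem, with no side constraints.

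**Theorem 8.2**

*The network $K$ has a cycle if and only if $G$ has a route. A cycle of least ratio in $K$ gives a route of ratio at most $\lambda^*+\varepsilon|\lambda^*|$.*

*Proof.* The blocks of a cycle of $K$ form a closed walk that delivers every supply. By (8.1) every repetition of this walk is admissible, so it is a route. It has the cost and time of the cycle.

Conversely, let $C$ be an optimal route. Repeat it indefinitely, and cut off shortest prefixes of full content, $U_0a_0,U_1a_1,\dots$. Two of the cuts fall at the same position of $C$. The part between them is a repetition of a cyclic shift of $C$, and so is a route of ratio $\lambda^*$.

Each $U_i$ in this part misses some supply $s$, so $t(U_i)\le T_s\le T$. Replace each $U_i$ according to Lemma 8.1. By Lemma 7.1 we obtain an $\alpha^k$-close route that is a concatenation of blocks. It is therefore a closed walk in $K$.

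Its ratio is at most $\lambda^*+(\alpha^{2k}-1)|\lambda^*|$, for either sign of the costs. Some cycle of $K$ has a ratio no greater. ∎

**Remarks:**

(8.2) For $k=1$ the algorithm is a rounded form of Lawler's two stages: first find the legs between refuelings, then find a cycle of legs. In general there are $k+1$ stages.

(8.3) Pruning by geometric boxes is the usual device for bicriterion paths [11]. The cutting into shortest prefixes of full content is Hébrard's arch factorization [12]. The induction on content, with a word controlled by its beginning and its end, is modeled on the proof of Green and Rees [10] that a finitely generated idempotent semigroup is finite.

## 9. Complexity of Approximation Algorithm

Let $F_j$ be the total number of walks in the families $\mathcal F_S$ with $|S|\le j$. Then $F_0\le n^2\Lambda$. If $|S|=j\ge1$, there are at most $nF_{j-1}$ $S$-blocks. A member of $\mathcal F_S$ is specified by two blocks, a position in their list, and a member of $\mathcal E_S$. Hence

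$$F_j\le 2^kn^2\Lambda\,F_{j-1}^3,\qquad\text{and so}\qquad F_j\le(2^kn^2\Lambda)^{(3^{j+1}-1)/2}.$$

The walks may have exponentially many arcs, and we never write them out. Each is stored as a concatenation of earlier walks, together with its ends, content, cost, time, and numbers $f_s$ and $g_s$. These data, and the admissibility of a concatenation, are found from those of the two pieces in $O(k)$ operations on numbers of $O(\log 2\gamma T)$ bits.

The network $K$ has at most $nF_{k-1}$ nodes. Its ratio problem is solved in polynomial time by the binary search of [16]. Altogether the computation takes $(2^kn\Lambda)^{O(3^k)}$ steps, where $\Lambda=\mathrm{poly}(k,\log T,\log\gamma,1/\varepsilon)$.

**Theorem 9.1**

*Let $k$ be fixed, and let the costs be all nonnegative or all nonpositive. In time polynomial in $n$, $\log\tau$, $\log T$, $\log\gamma$ and $1/\varepsilon$, one can either solve the Near-Optimal Route Problem or determine that no route exists. The route is given by a polynomially long sequence of concatenations.*

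For feasibility alone, closeness is irrelevant. In Lemma 7.2 it is then enough to list one quickest walk for each pair of nodes, so that $\Lambda=1$. The proofs of Lemma 8.1 and Theorem 8.2 go through with every mention of closeness and ratio omitted. It remains only to test whether $K$ has a cycle.

**Theorem 9.2**

*The Feasible Route Problem can be solved with $(2^kn)^{O(3^k)}$ additions and comparisons, whatever the sizes of the $t_{ij}$ and the $T_s$. For fixed $k$ it is solvable in polynomial time.*

**Remarks:**

(9.1) Taking $n=k$ in Theorem 9.2 shows that the single-vehicle routing problem of [13] is fixed-parameter tractable in the number of targets.

(9.2) It is essential that all supplies are consumed with the passage of time. If each arc may consume different amounts of two supplies, feasibility is NP-hard. Take a ring of diamonds through a single supply port. Let the $i$th diamond consume $a_i$ units of fuel on one side and $a_i$ units of water on the other, and let each tank hold $\frac12\sum a_i$. A route exists exactly when the $a_i$ can be partitioned into two equal sums.

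(9.3) We do not know whether the exponent $O(3^k)$ can be made polynomial in $k$. Nor do we know whether two supplies remain hard when the network is fixed and only $T_1$ and $T_2$ are given.
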